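# A One-Chain Proof of the Approximation Guarantee for Classifier Invariant Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MAPUL algorithm of Dhurandhar and Gurumoorthy learns from positive (P) and unlabeled (U) data by greedily choosing examples from U and giving them non-negative weights that match P. Its main guarantee is that $m$ rounds attain a fraction $1-e^{-c_{2m}/\tilde C_1}$ of the best value achievable with $m$ examples, where $c_{2m}$ and $\tilde C_1$ are restricted concavity and smoothness parameters. We derive this guarantee from one chain of four inequalities, each a direct use of a definition. The proof needs no KKT conditions, never estimates the size of a gradient, and solves no auxiliary optimization problem. It also gives the bound with $c_m\ge c_{2m}$ in place of $c_{2m}$, and it applies unchanged when the weights are capped.**

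***Index Terms*—PU learning, greedy selection, restricted strong concavity**

## I. Introduction

One way to train a classifier from positive and unlabeled data is to find the likely positives in U, weight them, and hand the result to an ordinary learner. Dhurandhar and Gurumoorthy [1] do this by greedily reducing a maximum mean discrepancy (MMD). Their main result [1, Theorem III.3] says that the greedy selection is within a constant factor of the best selection of the same size. This paper gives a simpler proof of that result.

The task is to show that each round closes a fixed fraction of the gap to the optimum. Existing arguments for this step are mainly of two kinds. The first [1], [3] bounds the gap from above and the gain from below by squared gradient entries, and then compares the two bounds. With non-negative weights, it needs the KKT conditions and the positive part of the gradient. The second [5], [6], developed for unconstrained weights, averages trial moves along single coordinates. It uses the vanishing of the gradient on the selected set and then optimizes a step length.

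We also use trial moves, but choose them so that neither optimality conditions nor step optimization is needed. There are two steps:

(i) Move each weight, separately, the fixed fraction $\rho=c_m/\tilde C_1$ of the way to its value in the optimal solution. This fraction turns the quadratic in the concavity bound into exactly the quadratic in the smoothness bound.

(ii) Whenever a move would put weight on an unselected example, put that weight on the greedy choice instead. Every trial point is then one that the algorithm itself could have chosen.

### A. Advantages of the argument

Table I lists what the argument removes.

| | Proof in [1] | Proof in [5], [6] | This paper |
|---|---|---|---|
| Covers $w\ge0$ | yes | no | yes |
| First-order optimality conditions | KKT | zero gradient | none |
| Auxiliary quadratics optimized | two, one over an orthant | one | none |
| Other intermediate estimates | optimum on an enlarged support; norm of a truncated gradient | $(a+b)^2\ge4ab$; Cauchy–Schwarz | none |

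TABLE I. Ingredients used to bound the progress of one round.

The proof relies on no lemma from [1] or elsewhere. It is given in full in Appendices A and B.

## II. Problem Definition

Let $P=\{x_1,\dots,x_{n_+}\}$ be the positive examples and $U=\{z_1,\dots,z_n\}$ the unlabeled ones. Given a kernel $k$, put $K_{ij}=k(z_i,z_j)$ and $\mu_j=\frac1{n_+}\sum_i k(x_i,z_j)$. As in [1], $K$ is assumed symmetric and positive definite. Minimizing the empirical MMD between P and a weighted version of U amounts to maximizing

$$l(w)=w^T\mu-\tfrac12 w^TKw .$$

For $L\subseteq[n]$, let $W(L)$ be the set of non-negative vectors that vanish outside $L$, and define

$$f(L)=\max_{w\in W(L)} l(w). \tag{1}$$

The maximizer exists and is unique because $K$ is positive definite. We call it $\zeta^{(L)}$. The function $f$ is non-decreasing under inclusion, and $f(\emptyset)=0$.

Fix $1\le m\le n$, and let $L^*$ maximize $f$ over sets of size at most $m$. The problem is to compare the greedy selection with $L^*$.

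## III. Methodology

We fix the two curvature parameters, recall the algorithm, and state the guarantees. The proofs are in the Appendix.

### A. Framework

Write $e_j$ for the $j$th coordinate vector. A vector is $r$-sparse if it has at most $r$ non-zero entries.

*Definition 1 (RSC and RSM, as in [1]):* The restricted strong concavity (RSC) parameter $c_r$ is the largest number such that

$$l(y)-l(x)\le\langle\nabla l(x),y-x\rangle-\frac{c_r}{2}\|y-x\|_2^2 \tag{2}$$

for all non-negative $r$-sparse $x$ and $y$. The restricted smoothness (RSM) parameter $\tilde C_1$ is the smallest number such that

$$l(x+te_j)-l(x)\ge t\,\nabla_j l(x)-\frac{\tilde C_1}{2}t^2 \tag{3}$$

whenever $x$ and $x+te_j$ are non-negative.

Any other valid choice of these constants only weakens the bounds below. Since $l(x+d)-l(x)-\langle\nabla l(x),d\rangle=-\frac12d^TKd$, we have

$$0<\lambda_{\min}(K)\le c_{2m}\le c_m\le K_{11}\le\max_jK_{jj}=\tilde C_1 ,$$

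where $c_m\le K_{11}$ comes from taking $x=0$ and $y=e_1$. Hence

$$\rho:=c_m/\tilde C_1\in(0,1].$$

Some authors use $c_{2m}$ for the smallest $2m$-sparse eigenvalue of $K$. That number is also at most $c_m$, so our results cover both conventions.

### B. Algorithmic Description

The selection loop of MAPUL starts from $L_0=\emptyset$ and repeats the following round, with ties broken arbitrarily.

**Algorithm 1** One round of MAPUL [1]

1. Compute $g=\nabla l(\zeta^{(L_i)})$.
2. Choose $v\notin L_i$ with $g_v$ largest.
3. Set $L_{i+1}=L_i\cup\{v\}$ and compute $\zeta^{(L_{i+1})}$.

The loop ends once a round raises $f$ by less than a tolerance $\epsilon$. The other parts of MAPUL weight the examples in P and the presumed negatives, and do not affect the guarantee.

In [1, Section III-A and Appendix C], $m$ is the number of rounds performed, so the output is $L_{u+}=L_m$. We use the same convention. Refitting can set some weights to zero, so the final weight vector may have only $m_1\le m$ non-zero entries, and our proof allows this. We also treat the case in which $m$ is prescribed and the loop ends sooner.

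### C. Theoretical Guarantees

All the work is in the following bound on the progress of one round.

**Lemma III.1.** *For $0\le i<m$,*

$$\rho\,\big[f(L^*)-f(L_i)\big]\le m\,\big[f(L_{i+1})-f(L_i)\big].$$

Iterating it gives the main theorem. The outer inequality in (4) is [1, Theorem III.3].

**Theorem III.2.** *For $0\le t\le m$ we have $f(L_t)\ge(1-e^{-\rho t/m})f(L^*)$. In particular, the set $L_{u+}=L_m$ satisfies*

$$f(L_{u+})\ \ge\ \Big[1-e^{-c_m/\tilde C_1}\Big]f(L^*)\ \ge\ \Big[1-e^{-c_{2m}/\tilde C_1}\Big]f(L^*). \tag{4}$$

Two further statements follow with no new estimate.

**Corollary III.3.** *(a) If the tolerance ends the loop after $t\le m$ rounds, then $f(L_t)>f(L^*)-m\epsilon/\rho$.*

*(b) Let $B>0$, and replace $W(L)$ by $W(L)\cap[0,B]^n$ in the definitions of $f$, $\zeta^{(L)}$ and $L^*$. Then Lemma III.1 and Theorem III.2 remain true.*

## IV. Examples

Two small instances clarify the statements above. Neither is used in the proofs.

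### A. The parameter $c_m$ can be much larger than $c_{2m}$

Take $n=2m$, $0<\eta<1$ and $K=I-\frac{1-\eta}{2m}\mathbf 1\mathbf 1^T$. The smallest eigenvalue is $\eta$, with eigenvector $\mathbf 1$, so $c_{2m}=\eta$. Also $\frac12\le\tilde C_1\le1$.

A difference $d$ of two non-negative $m$-sparse vectors has at most $m$ entries of each sign. Thus $(\mathbf 1^Td)^2\le m\|d\|_2^2$, which gives $c_m\ge\frac12$. The first factor in (4) is therefore at least $1-e^{-1/2}>0.39$, while the second is at most $2\eta$.

### B. The bound (4) needs $m$ rounds

Take $n=m=2$, $K=I$ and $\mu=(a,a)$, with $a>0$ and $a^2/2<\epsilon$. All the curvature parameters equal $1$. The loop ends after one round with value $a^2/2=\frac12f(L^*)$, which is less than $(1-e^{-1})f(L^*)$.

So the condition "$m_1\le m$" in the statement of [1, Theorem III.3] cannot be read as allowing an arbitrary early stop. For such runs, the valid bounds are the first claim of Theorem III.2 and Corollary III.3(a).

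## V. Related Work and Discussion

The passage from a one-round bound to a factor of the form $1-e^{-\rho}$ is the classical argument of Nemhauser, Wolsey and Fisher [7]. Das and Kempe [4] brought it to sparse regression through the submodularity ratio. Elenberg, Khanna, Dimakis and Negahban [3] extended it to RSC and RSM objectives, including selection by the largest gradient. Gurumoorthy, Dhurandhar, Cecchi and Aggarwal [2] added non-negative weights. Their ProtoDash algorithm has the same selection loop as MAPUL and the same factor $1-e^{-c_{2m}/\tilde C_1}$. The route through two gradient estimates remains in use, for example in [12, Appendix B.12.5].

The closest precursors of our proof concern unconstrained weights. Shalev-Shwartz, Srebro and Zhang [5], and Zhang [6, Lemma A.3], compare the current weights directly with a sparse target by averaging single-coordinate moves. Summing the smoothness bound over moves proportional to the coordinates of the error is an idea from the analysis of forward-backward selection; see Jalali, Johnson and Ravikumar [8] and the related one-step bound of Liu, Fujimaki and Ye [9, Lemma 5]. Shortening a step toward the optimum by a ratio of curvature constants is familiar from composite coordinate descent [10], [11].

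Those devices are not ours. What we add is the way they are combined for this problem. The step is fixed at $\rho$, and the moves on unselected coordinates are redirected to the greedy index. Each trial point can then be bounded by the definition of $f$ alone. Non-negativity, which [2] identifies as the added difficulty of this setting, is handled by noting that a convex combination of non-negative numbers is non-negative.

The proof uses only (2), (3), $0<\rho\le1$, $l(0)=0$ and the existence of the maxima in (1). It therefore also applies to non-quadratic objectives with these properties. The Rademacher bound for weighted kernel SVMs in [1] is a separate result, which we do not revisit.

## Appendix

### A. Proof of Lemma III.1

Write $L=L_i$, $w=\zeta^{(L)}$, $u=\zeta^{(L^*)}$ and $g=\nabla l(w)$. Let $v$ be the index chosen in this round, and let $\Delta=f(L\cup\{v\})-f(L)\ge0$ be its gain. Put

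$$s=\rho\,(u-w),\qquad \pi(j)=\begin{cases}j,& j\in L,\\ v,& j\notin L.\end{cases}$$

Consider the trial point $w+s_je_{\pi(j)}$. If $j\in L$, it replaces $w_j$ by $(1-\rho)w_j+\rho u_j\ge0$, so it lies in $W(L)$. If $j\notin L$, it replaces $w_v=0$ by $s_j=\rho u_j\ge0$, so it lies in $W(L\cup\{v\})$. Now

$$
\begin{aligned}
\rho\,\big[l(u)-l(w)\big]
&\le\sum_{j=1}^n\Big[g_js_j-\tfrac{\tilde C_1}{2}s_j^2\Big] &&\text{(a)}\\
&\le\sum_{j=1}^n\Big[g_{\pi(j)}s_j-\tfrac{\tilde C_1}{2}s_j^2\Big] &&\text{(b)}\\
&\le\sum_{j=1}^n\Big[l\big(w+s_je_{\pi(j)}\big)-l(w)\Big] &&\text{(c)}\\
&\le m\Delta . &&\text{(d)}
\end{aligned}
$$

(a) is (2) for the $m$-sparse vectors $w$ and $u$, multiplied by $\rho$, with $\rho c_m=\tilde C_1\rho^2$.

(b) is the selection rule: for $j\notin L$ we have $g_j\le g_v$ and $s_j\ge0$.

(c) is (3).

(d) is (1): a term is at most $0$ if $j\in L$, and at most $\Delta$ if $j\in L^*\setminus L$, a set of size at most $m$. Every other term has $s_j=0$.

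Since $l(u)=f(L^*)$ and $l(w)=f(L_i)$, this is the lemma. □

### B. Proof of Theorem III.2

By Lemma III.1, $f(L^*)-f(L_{i+1})\le(1-\rho/m)\,[f(L^*)-f(L_i)]$ for $i<m$. As $1-\rho/m\ge0$ and $f(L_0)=0$,

$$f(L^*)-f(L_t)\le(1-\rho/m)^tf(L^*)\le e^{-\rho t/m}f(L^*).$$

Taking $t=m$ and using $c_m\ge c_{2m}$ gives (4). □

### C. Proof of Corollary III.3

For (a), Lemma III.1 with $i=t-1$ gives $\rho\,[f(L^*)-f(L_{t-1})]<m\epsilon$, and $f(L_t)\ge f(L_{t-1})$.

For (b), the altered entry of each trial point is a convex combination of two numbers in $[0,B]$. The trial points therefore respect the cap, and both proofs apply word for word. □
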